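# Gaussian fluctuations on ultrametric trees: the replica propagators of a generic large-$N$ Ising spin glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed periodic lattice with $N$ Ising spins per site, in zero field. The on-site and nearest-neighbour couplings are Gaussian and are given by a generic mixture with positive second derivative. We prove that, as $N\to\infty$, the nonzero Fourier modes of the overlap field, multiplied by $\sqrt N$, become Gaussian conditionally on the tree formed by the replicas. Their covariance is the bare 4-replica propagator of replica field theory. The temperature is arbitrary, and so is the number of steps of replica symmetry breaking, which may be infinite. The two-body model is not generic. We construct its propagator at every temperature and recover it by removing the generic terms after $N\to\infty$.

**Résumé.** Sur un réseau fini portant $N$ spins d'Ising par site, en champ nul et pour un mélange générique à dérivée seconde positive, nous démontrons que les modes non nuls du champ de recouvrement deviennent gaussiens quand $N\to\infty$, conditionnellement à l'arbre des répliques. Leur covariance est le propagateur nu de la théorie des répliques, à toute température.

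---

The field theory of the spin glass phase starts from a hypothesis: around Parisi's solution, the overlap field fluctuates like a Gaussian field whose covariance $G^{ab;cd}$ is found by inverting a 4-replica mass operator. De Dominicis, Carlucci and Temesvári [1], following [2], reduced this inversion to Replica Fourier Transforms (RFT) on a tree. Spectra and propagators have been worked out near the critical temperature [3], and the spectrum near zero temperature [4]. Recent predictions for overlap locking and finite-size corrections take the hypothesis as their input [5].

Rigorous central limit theorems for Ising overlaps are available in replica symmetric regimes [6, 7, 8]. When replica symmetry is broken, the leading order is known in many models: overlaps are ultrametric, and local overlaps lock together and follow the Parisi law [9–13]. We know of no fluctuation theorem that covers full replica symmetry breaking (RSB), where the saddle point is only marginally stable.

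Here we prove the hypothesis at nonzero momentum, for the large-$N$ lattice model of section 1. Sums over "zero replicas" are defined in section 2, where the two theorems are stated. The RFT turns the longitudinal-anomalous (LA) kernel into a Gram matrix, so that stability is decided by the Replicon sector (section 3). This yields the propagator for an arbitrary Parisi measure (section 4). We then show that replicas stay on a stable tree up to exponentially rare events (section 5). As a result, the cavity equations close and become the Dyson equation (section 6). Section 7 derives the $1/N$ law of overlap locking, a closed formula at zero overlap, and the two-body limit.

Several ideas are borrowed. The block-diagonalization is that of [1, 2], and the cavity scheme follows Talagrand's replica symmetric one [6]. Section 5 adapts Panchenko's duplication and synchronization arguments [9, 10] to rare events. It uses the log-concavity of the disorder conditioned on a replica, for which see [13] and the works quoted there.

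## 1. The model and its Parisi solution

Let $\xi(q)=\sum_{k\ge2}\beta_k^2q^k$, with the temperature absorbed in the coefficients. We always assume

**(A)** $\sum_k2^k\beta_k^2<\infty$, and $\xi''>0$ on $[-1,1]$.

For statements about the spin system we also assume genericity:

**(B)** $\beta_k>0$ for all $k\ge k_0$, for some $k_0\ge2$.

Neither condition restricts the temperature. An example is $\beta^2q^2/2+\epsilon q^{k_0}/(3-q)$ with $\epsilon>0$ small.

Fix $\Lambda=(\mathbb Z/L\mathbb Z)^D$ with $L\ge2$, and fix $0<\kappa<1$. The spins are $\sigma_{x,i}=\pm1$, for $x\in\Lambda$ and $i\le N$. Two replicas have local and global overlaps

$$Q_x^{ab}=\frac1N\sum_i\sigma^a_{x,i}\sigma^b_{x,i},\qquad \bar Q^{ab}=\frac1{|\Lambda|}\sum_xQ^{ab}_x .$$

A *cell* $B$ is a site or one of the $D|\Lambda|$ edges $\{x,x+e_i\}$. We write $Q_B$ for the average of $Q_x$ over $B$. Put $\kappa_B=1-\kappa$ for sites and $\kappa_B=\kappa/D$ for edges. The Hamiltonian is $H=\sum_{B,k}\sqrt{\kappa_B}\,\beta_kH_{B,k}$, where the $H_{B,k}$ are independent centred Gaussian processes with covariance $NQ_B^k$. Thus

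$$\mathbb E H(\sigma^a)H(\sigma^b)=N\,\Xi(Q^{ab}),\qquad \Xi(Q)=\sum_B\kappa_B\,\xi(Q_B).$$

Replicas are drawn from $\mathcal G=e^H/Z$, and $\nu$ denotes the average over replicas and disorder.

For momenta $\theta\in(2\pi/L)\Lambda$ we use the real orthonormal basis $u_\theta(x)=|\Lambda|^{-1/2}(\cos\theta\!\cdot\! x+\sin\theta\!\cdot\! x)$. From now on $\theta\ne0$. Set

$$Y^{ab}_\theta=\sqrt N\sum_xu_\theta(x)Q_x^{ab},\qquad z(\theta)=1-\frac\kappa D\sum_{i=1}^D\sin^2\frac{\theta_i}2\ \in(0,1).\tag{1}$$

At a constant profile $Q\equiv q$ we have $\partial_x\Xi=\xi'(q)$, and $u_\theta$ is an eigenvector of the Hessian of $\Xi$ with eigenvalue $z(\theta)\xi''(q)$.

We recall the mean-field solution [14–17]. For a bounded function $\zeta\ge0$ on $[0,1]$, let

$$\partial_s\Phi=-\tfrac12\xi''(\Phi_{yy}+\zeta\Phi_y^2),\qquad\Phi(1,y)=\log\cosh y,$$

$$\mathcal P(\zeta)=\log2+\Phi(0,0)-\tfrac12\int_0^1s\,\xi''\zeta\,ds .$$

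Among distribution functions, $\mathcal P$ has a unique minimizer $\zeta(s)=\mu[0,s]$, and $0\in\operatorname{supp}\mu$. The minimum $P(\xi)$ is the limiting free energy of the mean-field model. For $\beta_k>0$ it has derivative $\frac12(1-\int q^kd\mu)$ in $\beta_k^2$. One has $|\Phi_y|\le1$ and $0<\Phi_{yy}\le1$, and both functions depend continuously on $(\xi,\mu)$.

Let $X_0=0$ and $dX=\xi''\zeta\,\Phi_y(s,X)\,ds+\sqrt{\xi''}\,d\mathcal W$, with $\mathcal W$ a Brownian motion. Then $m(s)=\Phi_y(s,X_s)$ is a martingale with $m(0)=0$ and $d\langle m\rangle=\xi''\Phi_{yy}^2ds$. With $\Gamma(s)=\mathbb E\,m(s)^2$, Itô's formula gives

$$\Gamma'(q)=\xi''(q)\,\mathbb E\,\Phi_{yy}(q,X_q)^2,\qquad \Phi_{yy}(q,X_q)=\mathbb E\Big[1-m(1)^2+\int_q^1\zeta\,d\langle m\rangle\,\Big|\,X_q\Big].\tag{2}$$

The derivative of $\mathcal P$ at $\zeta$ in a bounded direction $g$ is

$$\tfrac12\int_0^1\xi''(s)\,(\Gamma(s)-s)\,g(s)\,ds.\tag{3}$$

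This follows from the Feynman–Kac formula for the difference of two solutions, and does not need monotonicity of the perturbed function.

Let $\mathcal K\subset[0,1]$ be the set of minimizers of $V(q)=\int_q^1\xi''(s)(\Gamma(s)-s)\,ds$. By (3), $\operatorname{supp}\mu\subset\mathcal K$. Since $\Gamma(1)<1$, we have $1\notin\mathcal K$. Since also $V'(0)=0$, we have $V'=0$ and $V''\ge0$ on all of $\mathcal K$. That is,

$$\Gamma(q)=q,\qquad\Gamma'(q)\le1\qquad(q\in\mathcal K).\tag{4}$$

## 2. Replica sums on a tree

A *tree* on $n$ replicas is a symmetric matrix $T$ with unit diagonal, off-diagonal entries in $\mathcal K$, and $T^{ab}\ge\min(T^{ac},T^{cb})$. Trees form a compact set $\mathcal T_n$.

**Lemma 1.** *For $T\in\mathcal T_n$ there is a unique law $\pi(T,\cdot)$ on the extensions of $T$ to $\mathcal T_{n+1}$ under which each $T^{a,n+1}$ has law $\frac1n(\mu+\sum_{b\ne a}\delta_{T^{ab}})$. It is jointly continuous in $T$ and in the probability measure $\mu$ on $\mathcal K$.*

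*Proof.* Given $T$, any two events of the form $\{T^{a,n+1}>s\}$ are nested or disjoint. Their probabilities therefore determine the law. If $\mu$ has finite support containing the entries of $T$, the Ruelle cascade conditioned on $T$ provides such a law, by the Ghirlanda–Guerra identities [14]. The defining property is closed under weak limits. Compactness now gives existence in general, and uniqueness gives continuity. ∎

Iterating $\pi$ from one replica generates the overlap array of the Ruelle cascade of $\mu$.

When $n$ replicas are present, put

$${\sum_c}^{\circ}\phi(c)=\sum_{c\le n}\phi(c)-n\,\phi(n+1).\tag{5}$$

In iterated sums, a newly introduced replica counts as present. A term with $i$ new replicas then has weight $(-n)(-n-1)\cdots(-n-i+1)$, whatever the order of summation. On a tree, $\sum^\pi$ denotes (5) with the new replica averaged over $\pi$.

These are the sums of replica theory. Choose levels $0=q_0<\dots<q_R$ in $\mathcal K$, and put $q_{R+1}=1$. Write $a\cap b=t$ if $q_t\le T^{ab}<q_{t+1}$, and $a\cap a=R+1$. Then

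$${\sum_c}^{\pi}\,1\{a\cap c\ge t\}=p_t,\qquad p_t:=\mu[0,q_t).\tag{6}$$

In particular $p_0=0$ and $p_{R+1}=1$. Every function of the labels $(a\cap c)_{a\le n}$ is a linear combination of these indicators. Hence sums of functions of the labels are the same polynomials in the $p_t$ as in a Parisi hierarchy with integer box sizes $p_t$. Polynomial identities valid for integer boxes remain valid here. In particular, such sums commute and are unaffected by spectator replicas. Both properties pass to uniform limits.

A *4-replica matrix* assigns a number $A^{ab;cd}$ to two unordered pairs $a\ne b$ and $c\neq d$. This number depends only on the entries of $T$ among $a,b,c,d$, and the pairs may share replicas. The product is

$$(AA')^{ab;a'b'}=\frac12{\sum_{c\ne d}}^{\pi}A^{ab;cd}A'^{\,cd;a'b'},\qquad \|AA'\|_\infty\le40\,\|A\|_\infty\|A'\|_\infty .$$

We call $A$ a *step matrix* if it depends only on the labels, for some choice of levels. Uniform limits of step matrices form a Banach algebra with unit. By Lemma 1, the continuous matrices form a closed subalgebra.

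On a tree $T$, run copies $X^a$ of the diffusion, with $X^a=X^b$ until time $T^{ab}$ and independent noises afterwards. Given these, let $S^a=\pm1$ be independent with means $\tanh X_1^a$. Expectations $\mathbb E_T$ of these spins are continuous in $(T,\mu)$. Define

$$C^{ab;cd}=\operatorname{Cov}_T(S^aS^b,S^cS^d),$$

and let $J_z$ be the diagonal matrix with entries $z\xi''(T^{ab})$. The mass operator is

$$M_z=J_z^{-1}-C .$$

It is the mean-field Hessian $1/\xi''-C$ plus the kinetic term $(z^{-1}-1)/\xi''$.

**Theorem 1.** *Assume (A). For every $0<z<1$, the matrix $M_z$ has a continuous inverse. This inverse is the uniform limit of $R$-step inverses given by the RFT formulas (11) and (12) below.*

The propagator of the overlaps is $M_z^{-1}$ with the usual Hubbard–Stratonovich contact term removed:

$$G_z=J_z^{-1}M_z^{-1}J_z^{-1}-J_z^{-1}=(1-CJ_z)^{-1}C.\tag{7}$$

**Theorem 2.** *Assume (A) and (B), and fix $\Lambda$, $\kappa$ and $n$. Under $\nu$, as $N\to\infty$, the array $(\bar Q^{ab},Y_\theta^{ab})_{a<b\le n,\ \theta\ne0}$ converges in law, and with all moments, to an array $(T,\mathcal Y)$. Here $T$ is the overlap matrix of the Ruelle cascade of $\mu$. Given $T$, the field $\mathcal Y$ is centred Gaussian, with*

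$$\mathbb E\big[\mathcal Y_\theta^{ab}\,\mathcal Y_{\theta'}^{cd}\,\big|\,T\big]=1\{\theta=\theta'\}\;G^{ab;cd}_{z(\theta)} .$$

## 3. Kernels of the mass operator

We first restate the result of [1, 2]. Put $r=a\cap b$ and $s=c\cap d$. Every step matrix has a unique expansion

$$A^{ab;cd}=\sum_{t=0}^{R+1}A^{rs}[t]\,E_t+\sum_{u,v=r+1}^{R+1}A^r[u,v]\,P_{uv},\tag{8}$$

with $A^r[u,v]$ symmetric in $u,v$, where

$$E_t=\tfrac14\#\{(i,j)\in\{a,b\}\times\{c,d\}:i\cap j\ge t\},$$

$$P_{uv}=1\{a\cap c\ge u,\ b\cap d\ge v\}+1\{a\cap d\ge u,\ b\cap c\ge v\}.$$

The coefficient $A^r[u,v]$ is the mixed increment of $A$ in $u=a\cap c$ and $v=b\cap d$, in the Replicon geometry $r=s$. Outside that geometry, $A$ depends only on $r$, $s$ and the largest cross-overlap $t$. The coefficient $A^{rs}[t]$ is its increment in $t$, multiplied by $1$, $2$ or $4$ according as $t$ exceeds none, one or both of $r,s$.

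The kernels of $A$ are the RFTs

$$K^r_{kl}(A)=\sum_{u\ge k,\,v\ge l}p_up_vA^r[u,v]\quad(k,l>r),\qquad K^{rs}_k(A)=\sum_{t\ge k}p_tA^{rs}[t].$$

Let $p_t^{(k-1)}$ equal $p_t$ for $t<k$ and $2p_t$ for $t\ge k$. Put $w_k(s)=\frac14(p^{(k-1)}_{s+1}-p_s^{(k-1)})$. Sections 4 and 5 of [1] show that each map $A\mapsto K^r_{kl}(A)$ is an algebra homomorphism, and so is each map

$$A\longmapsto\Big(1\{r=s\}\,K^r_{r+1,\max(k,r+1)}(A)-K^{rs}_k(A)\,w_k(s)\Big)_{0\le r,s\le R},\qquad0\le k\le R+1.$$

These are polynomial identities, so they hold for all real $p_0,\dots,p_R$.

Fix $z$ and a small $\delta>0$. Take $q_{t+1}=\min\{q\in\mathcal K:q\ge q_t+\delta\}$ for as long as this set is nonempty, and put $\ell_t=q_t-q_{t-1}$. Let $\hat C,\hat J,\hat M$ be the step matrices obtained by rounding the entries of $T$ down to these levels. They converge uniformly to $C,J_z,M_z$ as $\delta\to0$. In this section and the next, all $O(\cdot)$ are uniform in $\delta$ and in the indices.

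Write $m_t=m(q_t)$ for $t\le R$, and let $m_{R+1}=S$ be the spin. Let $\mathcal F_t$ be the corresponding filtration; $\mathcal F_0$ is trivial. Put $\Delta_t\phi=\mathbb E[\phi|\mathcal F_t]-\mathbb E[\phi|\mathcal F_{t-1}]$. If $\phi=O(1)$ and $\mathbb E[\phi|X]$ is an $O(1)$-Lipschitz function of the path $X$ in the supremum norm, then

$$\mathbb E\big[(\Delta_t\phi)^2\,\big|\,\mathcal F_{t-1}\big]=O(\ell_t).\tag{9}$$

Indeed, $X$ is a Lipschitz function of $\int\sqrt{\xi''}\,d\mathcal W$, by Gronwall's lemma. Resampling the noise on $[q_{t-1},q_t]$ moves that path by $O(\sqrt{\ell_t})$ in $L^2$. For $t=R+1$ it suffices that $\ell_{R+1}\ge1-\max\mathcal K$.

### 3.1 The Replicon component

In the Replicon geometry, the pairs $(a,c)$ and $(b,d)$ are independent given $\mathcal F_r$. Hence

$$\hat C^r[u,v]=\mathbb E\,\gamma^r_u\gamma^r_v,\qquad \gamma^r_u=\mathbb E[(m_u-m_{u-1})^2|\mathcal F_r]=O(\ell_u).$$

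With $\chi^r_k=\sum_{u\ge k}p_u\gamma_u^r$, the Replicon eigenvalues of $\hat M$ are

$$\lambda^r_{kl}=\frac1{z\xi''(q_r)}-\mathbb E\,\chi^r_k\chi^r_l .$$

Let $\hat\zeta=p_t$ on $[q_{t-1},q_t)$. Then $\int|\hat\zeta-\zeta|\le\delta$, and $\chi^r_{r+1}$ is the second expression in (2) with $\hat\zeta$ in place of $\zeta$. So

$$0\le\chi^r_k\le\chi^r_{r+1}=\Phi_{yy}(q_r,X_{q_r})+O(\delta).$$

By (2) and (4), for small $\delta$ all $\lambda^r_{kl}$ exceed a constant $\lambda_*>0$ independent of $\delta$.

### 3.2 The LA component

Introduce $Z^r=2m_rS-m_r^2$ and $Z_t^r=\mathbb E[Z^r|\mathcal F_t]$. Thus $Z^r_t=\mathbb E[m_r^2|\mathcal F_t]$ for $t\le r$, and $Z_t^r=2m_rm_t-m_r^2$ for $t\ge r$. For $r\le s$ and cross-overlap $t$, the four-spin average is

$$\mathbb E\,Z_t^rZ_t^s\quad(t\le r),\qquad \mathbb E\,m_rm_tZ^s_t\quad(r\le t\le s),\qquad\mathbb E\,m_rm_sm_t^2\quad(t\ge s).$$

Its increments in $t$ are respectively $1$, $\frac12$ and $\frac14$ times $\mathbb E\,\Delta_tZ^r\Delta_tZ^s$. The tree weights $1,2,4$ cancel these factors. Since $\hat C^{rs}[0]=0$, we get

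$$K_k^{rs}:=K_k^{rs}(\hat C)=\sum_{t\ge\max(k,1)}p_t\,\mathbb E\big[\Delta_tZ^r\,\Delta_tZ^s\big].\tag{10}$$

So *$K_k$ is a Gram matrix*, with bounded entries. The $k$-th block of $\hat M$ is $L_k+K_kW_k$, where

$$L_k=\operatorname{diag}\big(\lambda^r_{r+1,\max(k,r+1)}\big),\qquad W_k=\operatorname{diag}(w_k)\ge0 .$$

In particular, no LA eigenvalue lies below the Replicon spectrum. For $k=0$ this positivity is akin to the convexity of $\mathcal P$ proved in [15].

We shall need two regularity estimates, for $1\le r\le R$.

(i) $K_k^{rs}-K_k^{r-1,s}=O(\ell_r)$. By summation by parts in (10), it suffices to bound $\operatorname{Cov}(Z^r-Z^{r-1},Z_t^s)$ for each $t$. We have

$$Z^r-Z^{r-1}=(m_r-m_{r-1})^2+2(m_r-m_{r-1})(S-m_r).$$

The first term contributes $O(\ell_r)$. The second contributes $2\,\mathbb E[(m_r-m_{r-1})\Delta_r\phi]$ with $\phi=(S-m_r)Z_t^s$, which is $O(\ell_r)$ by (9).

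(ii) $\lambda^r_{r+1,r+1}-\lambda^{r-1}_{rr}=O(\ell_r)$. Take

$$\phi=1-p_{r+1}m_r^2-\sum_{r<t\le R}(p_{t+1}-p_t)m_t^2 .$$

Then $\chi^r_{r+1}=\mathbb E[\phi|\mathcal F_r]$ and $\chi_r^{r-1}=\mathbb E[\phi|\mathcal F_{r-1}]+O(\ell_r)$. Their second moments differ by $O(\ell_r)$, by (9).

## 4. Inversion of the mass operator

We prove Theorem 1. First move the $p_t$ slightly so that $0<p_0<\dots<p_R<1$, keeping $\hat M$ fixed. The estimates above persist, and now $w_k>0$. A step matrix is then determined by its Replicon kernels and its blocks.

The blocks of $\hat M$ have bounded inverses in the $\ell^\infty$ operator norm. Suppose $(L_k+K_kW_k)f=g$. Pairing with $W_kf$ and using $K_k\ge0$ gives $\lambda_*\|f\|_{L^2(w_k)}\le\|g\|_{L^2(w_k)}$. Since $\sum_sw_k(s)\le\frac12$, the equation itself then gives $\|f\|_\infty=O(\|g\|_\infty)$.

Hence $A=\hat M^{-1}$ exists. Its kernels solve the Dyson equation of [1]:

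$$F^r_{kl}=1/\lambda^r_{kl},\qquad F_k=(L_k+K_kW_k)^{-1}K_kL_k^{-1}.\tag{11}$$

With kernels set to zero at the index $R+2$, its coefficients in (8) are

$$A^r[u,v]=\frac{F^r_{uv}-F^r_{u+1,v}-F^r_{u,v+1}+F^r_{u+1,v+1}}{p_up_v},\qquad A^{rs}[k]=\frac{F^{rs}_k-F^{rs}_{k+1}}{p_k}.\tag{12}$$

We must show that the small denominators do no harm.

### 4.1 The R-sector

For $u,v\le R$, the first differences of $\lambda^r_{uv}$ are $O(p_u\ell_u)$ and $O(p_v\ell_v)$. The mixed difference is $O(p_up_v\ell_u\ell_v)$. As $\lambda\ge\lambda_*$, it follows that $A^r[u,v]=O(\ell_u\ell_v)$. This also holds when an index equals $R+1$, because $p_{R+1}=1$ and $\ell_{R+1}$ is bounded below. So the second sum in (8) is $O(1)$.

### 4.2 The LA-sector

Let $1\le k\le R$. The entries of $L_k-L_{k+1}$ and $K_k-K_{k+1}$ are $O(p_k\ell_k)$, while

$$w_k(s)-w_{k+1}(s)=\tfrac14p_k\big(1\{s=k-1\}-1\{s=k\}\big).$$

Put $F'=(L_k+K_kW_{k+1})^{-1}K_kL_k^{-1}$. This matrix is symmetric, and the inverse in it obeys the same bound as above. The resolvent identity gives $F'-F_{k+1}=O(p_k\ell_k)$ entrywise, and

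$$F_k-F'=-(F_kL_k)(W_k-W_{k+1})F'.$$

By estimate (i), columns $k-1$ and $k$ of $F_kL_k$ differ by $O(\ell_k)$. By (i), (ii) and symmetry, so do rows $k-1$ and $k$ of $F'$. Therefore $F_k-F_{k+1}=O(p_k\ell_k)$.

The same identities give $F_0-F_1=O(p_0)$, and $F_{R+1}=O(1)$. So the first sum in (8) is $O(1)$ too.

### 4.3 The limit of infinitely many steps

We have shown that $\|\hat M^{-1}\|_\infty=O(1)$. By compactness in finite dimension, invertibility and this bound persist at the true values (6) of the $p_t$. Since $\hat M\to M_z$, a Neumann series shows that $M_z$ is invertible and that $\hat M^{-1}\to M_z^{-1}$.

For small $z$, the inverse is a Neumann series in continuous matrices. The set of $z\in(0,1)$ for which the inverse is continuous is thus nonempty. It is also open and closed, so it is all of $(0,1)$. ∎

This proof used only that $\mathcal K$ is a compact subset of $[0,1)$ containing $\operatorname{supp}\mu$, with $\sup_{\mathcal K}z\Gamma'<1$. Its constants depend only on $z$, on this supremum, on $\max\mathcal K$ and on bounds for $\xi''$, $1/\xi''$ and $\xi'''$.

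## 5. Rare configurations of replicas

We now assume (A) and (B). A priori, the moments of $Y$ could be dominated by events of probability $N^{-O(1)}$. We therefore need the following.

**Proposition 1.** *Fix $n$ and $\epsilon>0$. Except on an event of exponentially small $\nu$-probability, there is $T\in\mathcal T_n$ with $|Q_x^{ab}-T^{ab}|<\epsilon$ for all $x,a,b$.*

Call an array $\mathsf A=(\mathsf A^{ab}_x)$ *admissible* if, for every $\epsilon>0$,

$$\limsup_N N^{-1}\log\nu(\|Q-\mathsf A\|_\infty<\epsilon)=0 .$$

Admissible arrays form a closed set, stable under restriction and relabelling. Each $\mathsf A_B$ is a Gram matrix of unit vectors. A compact set without admissible arrays has exponentially small probability. So it suffices to show that every admissible array is independent of $x$ and is a tree.

### 5.1 Energies

**Lemma 2.** *We have $(N|\Lambda|)^{-1}\mathbb E\log Z\to P(\xi)$. For every cell, the law of $Q^{12}_B$ tends to $\mu$.*

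*Proof.* By convexity,

$$|\Lambda|\,\xi(\bar Q)\le\Xi(Q)\le\sum_x\xi(Q_x),\tag{13}$$

with equality for constant $Q$. Gaussian comparison places $\mathbb E\log Z$ between the free energy of $|\Lambda|$ independent mean-field systems and that of one system of $N|\Lambda|$ spins. This proves the first claim.

The argument still applies if $\beta_k^2$, for some $k\ge k_0$, is changed by a small $\eta$ on the sites only, or on the edges only. The limits are $P(\xi+(1-\kappa)\eta q^k)$ and $P(\xi+\kappa\eta q^k)$. The free energy is convex in $(\beta_k^2+\eta)^{1/2}$, so its derivatives converge. By lattice symmetry, $\nu((Q_B^{12})^k)\to\int q^kd\mu$.

The span $\mathcal E$ of $1$ and the $q^k$, $k\ge k_0$, is dense in $C[-1,1]$ by Stone–Weierstrass. This proves the second claim. ∎

Write any finite family of the $H_{B,k}$, and the remainder of $H$, as linear functions of a standard Gaussian vector $g$. Given $\sigma^1=\sigma$, the density of $g$ is proportional to $\exp(-|g|^2/2+H(\sigma)-\log Z)$, and $\log Z$ is convex. Lipschitz functions of $g$ therefore obey the Gaussian concentration inequality [19].

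By gauge invariance, the conditional law of the processes $\tau\mapsto H_{B,k}(\sigma\tau)$ does not depend on $\sigma$. For a function $\phi$ of these processes we obtain

$$\nu(|\phi-\nu\phi|>t)\le2\exp\big(-t^2/2\|\phi\|_{\rm Lip}^2\big).\tag{14}$$

For a cell $B$ and $f=f_0+\sum f_kq^k\in\mathcal E$, set

$$e_f(\sigma)=\sum_{k\ge k_0}\frac{f_kH_{B,k}(\sigma)}{N\sqrt{\kappa_B}\,\beta_k}.$$

Then $\mathbb E\,e_f(\sigma)H(\tau)=f(Q_B(\sigma,\tau))-f_0$ and $\mathbb E\,e_f(\sigma)^2=O(1/N)$. Integration by parts gives $\nu(e_f(\sigma^1))=f(1)-\nu(f(Q_B^{12}))$. By Lemma 2 and (14), for every $\eta>0$,

$$\nu\Big(\Big|e_f(\sigma^1)-f(1)+\int f\,d\mu\Big|>\eta\Big)\quad\text{is exponentially small.}\tag{15}$$

### 5.2 Ultrametricity

**Lemma 3.** *Let $\mathsf A$ be admissible on $n\ge2$ replicas. Let $B$ be a cell and $0\le q<1$, with $\mathsf A_B^{an}\le q$ for all $a<n$. Then $\mathsf A$ has an admissible extension with $\mathsf A^{a,n+1}=\mathsf A^{an}$ for $a<n$, and $\mathsf A_B^{n,n+1}\le q$.*

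*Proof.* Fix $\epsilon>0$ with $q+2\epsilon<1$. Along a subsequence, the event $\mathcal A=\{\|Q-\mathsf A\|_\infty<\epsilon\}$ has probability $e^{-o(N)}$. Put $\rho=\mu[0,q+\epsilon]$, which is positive because $0\in\operatorname{supp}\mu$. Take $0<\eta<\rho/(n+3)$.

Choose $f\in\mathcal E$ with $0\le f\le1+\eta$, such that $f\le\eta$ on $[-1,q+\epsilon]$ and $f\ge1$ on $[q+2\epsilon,1]$. Then $\int f\,d\mu\le1-\rho+\eta$. Let $t=\alpha N$ with $\alpha>0$ small, let $\omega=e^{-(1-2\eta)t}$, and define

$$\mathcal G_+(\sigma)=\mathcal G\big(Q_B(\sigma,\cdot)\ge q+2\epsilon\big),\qquad\mathcal G_-(\sigma)=\mathcal G\big(Q_B(\sigma,\cdot)\le q+\epsilon\big).$$

Averaging over $\sigma^1$ shows that $\nu(\mathcal A,\ \mathcal G_-(\sigma^n)<e^{-\eta t})\le e^{-\eta t}$. Together with (15), this shows that

$$\mathcal A'=\mathcal A\cap\{\mathcal G_-(\sigma^n)\ge e^{-\eta t}\}\cap\{e_f(\sigma^n)\ge f(1)-1+\rho-2\eta\}$$

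also has probability $e^{-o(N)}$.

For fixed $\sigma^1,\dots,\sigma^n$, let $H'=H-tf(Q_B(\sigma^n,\cdot))$. On $\mathcal A'$ we have $e^{-2\eta t}\le Z'/Z\le1$. Consequently

$$\mathcal G'_+(\sigma^n)\le\omega,\qquad\prod_a\mathcal G'(\sigma^a)\ge e^{-tf(1)-(n-1)\eta t}\prod_a\mathcal G(\sigma^a).$$

For a function $\phi\ge0$ of the Gibbs measure, the Cameron–Martin formula reads

$$\mathbb E\,\phi(\mathcal G)=\mathbb E\Big[\phi(\mathcal G')\exp\big(te_f(\sigma^n)-\tfrac12t^2\,\mathbb E\,e_f(\sigma^n)^2\big)\Big].$$

Apply it to $\phi=1\{\mathcal G_+(\sigma^n)\le\omega\}\prod_a\mathcal G(\sigma^a)$, and sum over the configurations in $\mathcal A$. This gives

$$\varpi:=\nu(\mathcal A,\ \mathcal G_+(\sigma^n)\le\omega)\ge\exp\big(-t[1-\rho+(n+1)\eta+O(\alpha)]-o(N)\big)\ge2\omega$$

for small $\alpha$ and large $N$ in the subsequence.

Given $H$ and the first $n-1$ replicas, let $\Omega$ be the set of $\sigma^n$ realizing the event in $\varpi$. The probability that $\sigma^n$ and $\sigma^{n+1}$ both lie in $\Omega$, with $Q_B^{n,n+1}<q+2\epsilon$, is at least

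$$\nu\big(\mathcal G(\Omega)^2-\omega\,\mathcal G(\Omega)\big)\ge\varpi^2-\omega\varpi\ge e^{-2\alpha N}.$$

Let $\alpha\to0$ and then $\epsilon\to0$, and use compactness. ∎

Suppose all off-diagonal entries of $\mathsf A_B$ are at most $q\in[0,1)$. Repeating Lemma 3 replaces each replica by $I$ copies, with all off-diagonal $B$-overlaps still at most $q$. In a Gram representation, the barycentres $v_a$ of the copies satisfy

$$|v_a|^2\le q+1/I,\qquad v_a\cdot v_b=\mathsf A_B^{ab}\quad(a\ne b).$$

With two replicas and $q=0$, this excludes $\mathsf A_B^{12}<0$.

Next suppose $\mathsf A_B^{12}<\mathsf A_B^{13}\le\mathsf A_B^{23}=q$. If $q<1$, then $|v_2-v_3|^2\le2/I$, which forces $\mathsf A_B^{12}=\mathsf A_B^{13}$ as $I\to\infty$. If $q=1$, the second and third vectors coincide, with the same conclusion. So every $\mathsf A_B$ is nonnegative and ultrametric.

### 5.3 Locking

Let $\mathsf a=(\mathsf a_x)$ be admissible on two replicas, and let $B=\{x,y\}$ be an edge. Let $\mathsf a'$ be the image of $\mathsf a$ under the lattice reflection exchanging $x$ and $y$. Put

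$$\phi=\log\mathcal G(\|Q(\sigma^1,\cdot)-\mathsf a\|_\infty<\epsilon)\le0,$$

and define $\phi'$ in the same way from $\mathsf a'$.

Along a subsequence, $\nu(e^\phi)=e^{-o(N)}$. Since $\|\phi\|_{\rm Lip}=O(\sqrt N)$, (14) implies $\nu\phi=-o(N)$. By symmetry $\nu\phi'=\nu\phi$, so Jensen's inequality gives $\nu(e^{\phi+\phi'})\ge e^{-o(N)}$. Letting $\epsilon\to0$, we find an admissible triple with $\mathsf A^{12}=\mathsf a$ and $\mathsf A^{13}=\mathsf a'$.

If $\mathsf a_x\ne\mathsf a_y$, ultrametricity at the two sites gives $\mathsf A^{23}_x=\mathsf A_y^{23}=\min(\mathsf a_x,\mathsf a_y)$. Then $\mathsf A_B^{23}<\mathsf A_B^{12}=\mathsf A_B^{13}$, contradicting ultrametricity on the edge. So $\mathsf a$ is a constant $q\in[0,1]$.

### 5.4 Location of the nodes

It remains to exclude $q\notin\mathcal K$. We use the two-replica Guerra–Talagrand bound with zero Lagrange multiplier [6, 17]. It concerns the mean-field model with convex $\xi$, and states the following. Suppose that the function equal to $\tilde\zeta/2$ on $[0,q)$ and to $\tilde\zeta$ on $[q,1]$ is a distribution function. Then the free energy per spin of two replicas with overlap within $\epsilon$ of $q$ is at most $2\mathcal P(\tilde\zeta)$, when the size tends to infinity and then $\epsilon\to0$.

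The same bound holds on the lattice under the constraints $|Q_x^{12}-q|<\epsilon$. Indeed, the first inequality in (13) compares the covariances of $H(\sigma^1)+H(\sigma^2)$ in the two models, and their variances differ by $O(\epsilon N)$.

If $q\notin\mathcal K$, then $q>0$ and $\zeta(q)>0$. So $\tilde\zeta=\zeta+\eta(\zeta-1_{[q,1]})$ is allowed for small $\eta>0$. By (3),

$$\mathcal P(\tilde\zeta)=P(\xi)+\tfrac\eta2\big(\min V-V(q)\big)+o(\eta)<P(\xi).$$

By Lemma 2 and Gaussian concentration of the two free energies, $q$ is not admissible. This proves Proposition 1. ∎

## 6. The Dyson equation at finite $N$

Continuous functions on trees are extended continuously to all overlap matrices, and are evaluated at $\bar Q$. For 4-replica matrices, this is done separately for each pattern of coincidences. We call $U=U_N$ a *weight* if it is a function of the first $n$ replicas with $|U|\le N^{O(1)}$.

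### 6.1 Adding a replica

**Lemma 4.** *For a weight $U$ and a continuous $\psi$ on $\mathcal T_{n+1}$,*

$$\nu(U\psi)=\nu(U\,\pi\psi)+o(1+\nu|U|).$$

*Proof.* Writing $U=(U^++1)-(U^-+1)$ and normalizing, we may assume $U\ge0$ and $\nu U=1$. By Proposition 1, every limit law of $\bar Q$ under the probability $U\nu$ is carried by $\mathcal T_{n+1}$.

Let $\phi$ be a continuous function of the overlaps of the first $n$ replicas. Integration by parts gives

$$\nu\big(U\phi\,e_f(\sigma^a)\big)=\nu\Big(U\phi\,\Big[\sum_{b\le n}f(Q_B^{ab})-nf(Q_B^{a,n+1})\Big]\Big).$$

By (14) and (15), the left side is $\nu(U\phi)(f(1)-\int f\,d\mu)+o(1)$. Since $\mathcal E$ is dense, the limiting conditional law of the last row has the property in Lemma 1. It is therefore $\pi$. ∎

### 6.2 Removing a spin from each site

Let $\varepsilon_x=\sigma_{x,N}$ be the cavity spins. A tilde denotes a quantity computed from $\tilde Q^{ab}_x=Q_x^{ab}-\varepsilon_x^a\varepsilon_x^b/N$. Thus

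$$Y_\theta^{ab}=\tilde Y_\theta^{ab}+N^{-1/2}\eta_\theta^{ab},\qquad\eta_\theta^{ab}=\sum_xu_\theta(x)\varepsilon^a_x\varepsilon^b_x .$$

Let $\tilde\nu$ and $\nu_0$ be the averages for the covariances

$$N\Xi(\tilde Q^{ab})\qquad\text{and}\qquad N\Xi(\tilde Q^{ab})+\xi'\big(\bar{\tilde Q}^{ab}\big)\sum_x\varepsilon_x^a\varepsilon_x^b .$$

Let $\nu_t$ interpolate linearly in the covariance between $\nu_0$ and $\nu_1=\nu$. If $\Theta^{cd}$ is the difference of these two covariances, then

$$\frac d{dt}\nu_t(U)=\frac12\,\nu_t\Big(U{\sum_{c\ne d}}^{\circ}\Theta^{cd}\Big).\tag{16}$$

By Taylor's formula,

$$\sqrt N\,\Theta^{cd}=\xi''\big(\bar{\tilde Q}^{cd}\big)\sum_\theta z(\theta)\,\eta_\theta^{cd}\,\tilde Y_\theta^{cd}+O\Big(\frac{1+|Y^{cd}|^2}{\sqrt N}\Big).\tag{17}$$

All these covariances have constant diagonals and differ by $O(1)$. Formula (16) applies between any two of them. By Gronwall's lemma, their averages of a nonnegative function of $n$ replicas agree up to bounded factors. In particular, Proposition 1 holds for all of them.

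Lemma 4 also holds for $\tilde\nu$. That model is gauge invariant, and its free energy differs from the original one by $O(1)$. The proofs of Lemma 2, (15) and Lemma 4 thus apply with $\tilde Q$ in place of $Q$.

For a fixed function $\mathcal O$ of the cavity spins of $n$ replicas, let $\mathbb E_T\mathcal O$ be its mean when the vectors $(\varepsilon_x^a)_a$, $x\in\Lambda$, are independent copies of $(S^a)_a$.

**Lemma 5.** *If the weight $U$ does not depend on the cavity spins, then uniformly in $t$,*

$$\nu_t(U\mathcal O)=\nu\big(U\,\mathbb E_{\bar Q}\mathcal O\big)+o(1+\nu|U|).$$

*Proof.* By Proposition 1, $|\Theta^{cd}|<\epsilon$ off an exponentially rare event. By (16), all $\nu_t$ therefore agree within the stated error. It suffices to prove

$$\nu_0(U\mathcal O)=\tilde\nu(U\,\mathbb E_{\bar Q}\mathcal O)+o(1+\nu|U|),$$

because the case $\mathcal O=1$ then converts $\tilde\nu$ back to $\nu$.

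The Hamiltonian of $\nu_0$ is that of $\tilde\nu$ plus $\sum_x\varepsilon_xh_x$, where the $h_x$ are independent Gaussian fields with covariance $\xi'(\bar{\tilde Q})$. Put

$$\Upsilon=\prod_x\cosh h_x\ge1,\qquad \Upsilon_{\mathcal O}=\operatorname{Av}_\varepsilon\ \mathcal O\exp\sum_{x,a}\varepsilon_x^ah_x(\sigma^a).$$

If $\langle\cdot\rangle$ is the Gibbs average of the reduced system, then

$$\nu_0(U\mathcal O)=\tilde\nu\big(U\,\mathbb E_h[\Upsilon_{\mathcal O}\langle\Upsilon\rangle^{-n}]\big).$$

All moments of $\Upsilon$ and $\Upsilon_{\mathcal O}$ in $h$ are uniformly bounded. Truncate $\Upsilon$ at a high level, and approximate $y^{-n}$ by a polynomial on the resulting compact interval. This replaces $\mathbb E_h[\cdots]$ by the average, over finitely many further replicas, of a continuous function $\psi$ of the overlaps. The error is at most $\epsilon$, uniformly in the first $n$ replicas and in the Gibbs measure. By Lemma 4 for $\tilde\nu$, we may average the further replicas with $\pi$. Call the result $\bar\psi(T)$.

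To identify $\bar\psi$, suppose first that $\mu$ has finite support containing the entries of $T$. The change of density formula for Ruelle cascades ([14, Ch. 4], [18]) states that reweighting by $\Upsilon$ preserves the law of the overlaps. It also states that, given the overlaps, the fields become the branching diffusions $X^a$, independently for each $x$. In the cascade, the conditional mean of $\Upsilon_{\mathcal O}\langle\Upsilon\rangle^{-n}$ given $T$ is therefore $\mathbb E_T\mathcal O$. The same approximation, applied to the cascade, gives $|\bar\psi(T)-\mathbb E_T\mathcal O|\le\epsilon$. Both terms are continuous in $(T,\mu)$, so this inequality holds in general. Let $\epsilon\to0$. ∎

### 6.3 Closing the equations

Put $\mathsf y_j=1+\nu|Y^{12}|^j$, where $|\cdot|$ is the Euclidean norm over $\theta\neq0$. Let $f$ be a function of $n$ replicas, equal to a continuous function of $\bar Q$ times a monomial of degree $j-1$ in $Y$. Fix $\theta$, and write $J=J_{z(\theta)}$ and $\partial_{cd}=\partial/\partial Y_\theta^{cd}$. We claim that

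$$\nu\Big(f\,\frac12{\sum_{c\ne d}}^{\circ}(1-CJ)^{ab;cd}\,Y_\theta^{cd}\Big)=\sum_{c<d\le n}\nu\big(C^{ab;cd}\,\partial_{cd}f\big)+o(\mathsf y_j).\tag{18}$$

By Hölder's inequality, both sides are $O(\mathsf y_j)$ times the supremum of the function of $\bar Q$. We may therefore take that function smooth. Symmetry among the spins of each site, followed by Taylor's formula, gives

$$\nu(Y_\theta^{ab}f)=\sqrt N\,\nu(\eta_\theta^{ab}f)=\sqrt N\,\nu(\eta^{ab}_\theta\tilde f)+\sum_{\theta',\,c<d}\nu\Big(\eta_\theta^{ab}\eta_{\theta'}^{cd}\,\frac{\partial\tilde f}{\partial\tilde Y_{\theta'}^{cd}}\Big)+o(\mathsf y_j).\tag{19}$$

Since $\sum_xu_\theta(x)=0$,

$$\mathbb E_T\,\eta_\theta^{ab}\eta_{\theta'}^{cd}=1\{\theta=\theta'\}\,C^{ab;cd}.\tag{20}$$

By Lemma 5, the sum in (19) gives the right side of (18).

Under $\nu_0$, the cavity spins can be permuted among the sites. Hence $\nu_0(\eta_\theta^{ab}\tilde f)=0$ exactly. We compute the first term on the right of (19) by integrating (16) and inserting (17). The remainder in (17) contributes $o(\mathsf y_j)$, because $|Y|\le\epsilon\sqrt N$ off an exponentially rare event. By Lemma 5 and (20), the main part gives

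$$\nu\Big(f\,\frac12{\sum_{c\ne d}}^{\circ}(CJ)^{ab;cd}\,Y_\theta^{cd}\Big)+o(\mathsf y_j).$$

This proves (18).

By Theorem 1, $\Pi=(1-CJ)^{-1}=J^{-1}M_{z(\theta)}^{-1}$ exists and is continuous. Apply (18) to $\Pi^{12;ab}f$, and take $\frac12\sum^\circ_{a\ne b}$, which is a finite linear combination.

On the left, exchangeability of the replicas lets us make the sum over $a,b$ the inner one. The weight $fY_\theta^{cd}$ does not involve the replicas that this inner sum introduces. Lemma 4 therefore turns it into $\sum^\pi$, which produces $\Pi(1-CJ)=1$. On the right, the same lemma produces $\Pi C=G_{z(\theta)}$. We obtain

$$\nu(Y_\theta^{12}f)=\sum_{c<d\le n}\nu\big(G_{z(\theta)}^{12;cd}\,\partial_{cd}f\big)+o(\mathsf y_j).\tag{21}$$

Take $f=(Y_\theta^{12})^{j-1}$ with $j$ even, and sum over $\theta$. This gives $\mathsf y_j=O(\mathsf y_{j-2})+o(\mathsf y_j)$. By induction, all moments of $Y$ are bounded in $N$.

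Let $(T,\mathcal Y)$ be a subsequential limit. Lemma 4 identifies the law of $T$. By (21) and exchangeability, for every monomial $f$,

$$\mathbb E[\mathcal Y^{ab}_\theta f(\mathcal Y)\,|\,T]=\sum_{c<d}G^{ab;cd}_{z(\theta)}\,\mathbb E[\partial_{cd}f(\mathcal Y)\,|\,T].$$

This is Wick's recursion. The conditional moments are those of the centred Gaussian law with covariance $G$, and they determine it. Theorem 2 is proved. ∎

## 7. Consequences

Let $g_z(q)$ be the value of $G_z^{12;12}$ at $T^{12}=q$.

### 7.1 Overlap locking

Assume (A) and (B). Theorem 2 gives

$$N\sum_x\nu\big((Q_x^{12}-\bar Q^{12})^2\big)\to\sum_{\theta\ne0}\int g_{z(\theta)}\,d\mu .$$

For $D=1$ and $L=2$, the model is the Guerra–Toninelli interpolation between two systems, and this reads

$$N\,\nu\big((Q_0^{12}-Q_1^{12})^2\big)\to2\int g_{1-\kappa}\,d\mu .$$

For generic mixtures, this establishes the $1/N$ law with perturbative coefficient that is used in [5, Eq. 10].

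Integration by parts gives $\partial_\kappa\mathbb E\log Z=\frac N{2\kappa}\,\nu\big(\sum_x\xi(Q^{12}_x)-\Xi(Q^{12})\big)$. Expanding to second order about $\bar Q$, we get the one-loop formula

$$\partial_\kappa\,\mathbb E\log Z\longrightarrow\frac1{4\kappa}\sum_{\theta\ne0}(1-z(\theta))\int\xi''\,g_{z(\theta)}\,d\mu .$$

Note that the free energy here is not divided by $N$.

### 7.2 Zero overlap

Assume only (A), and put $\chi(s)=\int_s^1\zeta$. Then

$$g_z(0)=\int_0^1\!\!\int_0^1\frac{1+z\xi''(0)\chi(s)\chi(t)}{\big(1-z\xi''(0)\chi(s)\chi(t)\big)^3}\,ds\,dt.\tag{22}$$

To prove this, note that $Z^0=0$. By (10) and (11), $F_k^{00}=0$, so only the Replicon sum in (8) contributes. By (4), $\gamma^0_u=\ell_u$, so $\chi^0_k=\int_{q_{k-1}}^1\hat\zeta$. The Replicon kernel of the $R$-step version of (7) is $\varphi(\chi^0_k\chi^0_l)$, where $\varphi(y)=y/(1-z\xi''(0)y)$.

The mixed difference of this kernel, divided by $p_up_v$, is the integral of $\varphi'(y)+y\varphi''(y)$ over $[q_{u-1},q_u]\times[q_{v-1},q_v]$, at $y=\int_s^1\hat\zeta\int_t^1\hat\zeta$. Summing over $u,v$ and passing to the limit gives (22).

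Suppose that $\zeta(s)\asymp s$ near $0$. Then $0$ is not isolated in $\mathcal K$, so (4) gives $\Gamma'(0)=1$. Also $\chi(0)=\lim\chi_1^0=\Phi_{yy}(0,0)$, so $\xi''(0)\chi(0)^2=1$. The denominator in (22) is then comparable to $(1-z+s^2+t^2)^3$, and

$$g_z(0)\asymp(1-z)^{-2}\qquad(z\to1).$$

Since $1-z(\theta)\asymp|\theta|^2$, this is the $|\theta|^{-4}$ singularity found near the critical temperature in [3]. It holds at every temperature at which $\zeta(s)\asymp s$.

### 7.3 The two-body limit

Let $\xi=\beta^2q^2/2$ and $\xi_\epsilon=\xi+\epsilon q^{k_0}/(3-q)$. As $\epsilon\downarrow0$, the limit law of Theorem 2 for $\xi_\epsilon$ converges to the law built from the Parisi measure and the propagator of $\xi$.

Indeed, $\mu_\epsilon\to\mu$ by uniqueness of the minimizer, and then $V_\epsilon\to V$ and $\Gamma_\epsilon'\to\Gamma'$ uniformly. Choose a compact neighbourhood $\mathcal K'\subset[0,1)$ of $\mathcal K$ on which $z\Gamma'<1$. For small $\epsilon$ it contains $\mathcal K_\epsilon$. By the remark closing section 4, the inverses $M_{z,\epsilon}^{-1}$ are uniformly bounded on trees over $\mathcal K'$.

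By Lemma 1, the product $M_{z,\epsilon}M_z^{-1}$, computed with $\mu_\epsilon$, tends uniformly to $1$. Hence $M_{z,\epsilon}^{-1}\to M_z^{-1}$ uniformly. The law of $T$ converges by the same lemma.

## 8. Conclusion

Under (A) and (B), the limiting fluctuations of the overlap field at nonzero momentum are obtained in three steps:

(i) from the Parisi diffusion, form the Replicon eigenvalues and the Gram kernels (10);

(ii) solve the Dyson equation (11) and invert the RFT by (12), the result converging uniformly as the levels are refined;

(iii) draw a Ruelle tree, and on it a Gaussian field with covariance (7).

The restriction $\theta\ne0$ entered twice. It made the $t=0$ term of the cavity expansion vanish, and it gave a mass to the marginal modes. At zero momentum, the box sizes themselves are expected to fluctuate [20], and we make no claim. Our estimates at finite $N$ are not uniform in the size of the lattice, so they do not decide whether RSB survives in infinite volume at fixed $N$. We also have not proved Theorem 2 for the two-body model with no generic term at all.
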